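# Universality of exact posteriors in overparametrised Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed dataset, the exact posterior of a wide Bayesian neural network (BNN) approaches a Gaussian process (GP) posterior, and so depends on a centred weight prior only through its variance. The GP description can fail once the dataset outgrows the width. We prove that insensitivity to the prior lasts much longer, until the number of observations reaches the number of *weights*. In a deep network of width $n$, replace the law of the hidden-to-hidden weights by any other centred law with the same variance. Averaged over the first $m=o(n^2)$ observations, the *exact* posterior predictions then change by $o(1)$. This holds for every Lipschitz nonlinearity, arbitrary bounded inputs, and labels generated under either prior. For smooth nonlinearities, regular weight laws and Gaussian noise, the total predictive Kullback–Leibler divergence is $O(m/n+m^2/n^2)$. We show that both resulting thresholds, $m\asymp n$ and $m\asymp n^2$, are sharp.

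## 1 Introduction

A fully connected network with $L$ hidden layers and nonlinearity $\phi$ computes $f=f^{L+1}$, where

$$f^l(x)=\frac{\sigma_w}{\sqrt{d_{l-1}}}\,W^l\phi(f^{l-1}(x))+\sigma_b\,b^l,\qquad l=1,\dots,L+1,$$

and $\phi(f^0(x))$ stands for $x$. The matrix $W^l$ has $p_l=d_ld_{l-1}$ entries. By a *prior* we mean a distribution under which all parameters $\theta$ are independent, the biases are standard normal, and the entries of each $W^l$ share a law with mean zero and variance one.

The inputs $\mathcal X=(x_1,\dots,x_m)$ are arbitrary points of $[-B,B]^{d_0}$, possibly repeated. Given $\theta$, the labels $\mathcal Y=(y_1,\dots,y_m)$ are independent with $y_t\sim\ell(\cdot\mid f(x_t))$. We write $D_t$ for the first $t$ input–label pairs. A prior $P$ induces a law $P_{f(\mathcal X)}$ of the outputs, a law $P_{\mathcal Y}$ of the labels, and exact posteriors $P_{\cdot\mid D_t}$. We keep $L$, $d_{L+1}$, $\phi$, $\sigma_w$, $\sigma_b$, $B$ and $\ell$ fixed. The sample size and all other dimensions may vary.

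Let $P$ and $Q$ be two priors, say with Gaussian and with $\pm1$ hidden weights. How many observations does it take before they make different predictions? We show that the answer for layer $l$ is at least of order $p_l$, and that this order cannot be improved in general.

## 2 Large data behaviour of the prior

For fixed $\mathcal X$, the law $P_{f(\mathcal X)}$ becomes Gaussian as the widths grow (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). The limit, known as the NNGP, does not depend on the shape of the weight laws beyond the first layer (Golikov & Yang, 2022; Hanin, 2023). Rates for non-Gaussian weights were obtained by Balasubramanian & Ross (2025) and Celli (2026).

These results relate $P$ to $Q$ through their common Gaussian limit. We compare them directly, which remains possible when neither is close to Gaussian. We use the 2-Wasserstein distance $\mathcal W_2$ for the Euclidean norm, so that $\mathcal W_2^2/m$ is the mean squared discrepancy per input under the best coupling.

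A centred variable $W$ has *Stein kernel* $\tau\ge0$ if $\mathbb E[Wh(W)]=\mathbb E[\tau(W)h'(W)]$ for all Lipschitz $h\in C^1$. Uniform laws and finite Gaussian mixtures have one. So does every Gaussian scale mixture $W=\sqrt V\,G$, with $\tau(W)=\mathbb E[V\mid W]$ and $\mathbb E\tau(W)^2\le\mathbb EW^4/3$. This class includes the Laplace, logistic, Student and spike-and-slab laws. All proofs are in Appendix A.

**Theorem 1.** *Let $\phi\in C^3$ with $\phi',\phi'',\phi'''$ bounded. Let $P$ and $Q$ differ only in layer $l$, where both weight laws have Stein kernels and satisfy $\mathbb E\tau(W)^2\le\kappa$ and $\mathbb EW^4\le\kappa$. Let the weights of the other layers have finite twelfth moments, and let $Z$ be an independent standard normal vector. Then for all widths, all $\mathcal X$ and all $s>0$,*

$$\mathcal W_2^2\big(P_{f(\mathcal X)+sZ},\,Q_{f(\mathcal X)+sZ}\big)\le C\kappa\Big(\frac m{d_{l-1}}+\frac{m^2}{s^2p_l}\Big).\tag{1}$$

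*Consequently,*

$$\frac1m\mathcal W_2^2\big(P_{f(\mathcal X)},Q_{f(\mathcal X)}\big)\le C\Big(\frac\kappa{d_{l-1}}+\sqrt{\frac{\kappa m}{p_l}}\Big).\tag{2}$$

*The constant $C$ depends only on the quantities fixed in Section 1 and on the twelfth moments in the other layers.*

Nothing is assumed about the spectrum of any kernel, and the other layers need not be wide. Several layers can be changed in turn, using the triangle inequality. If we give up the rate, the regularity conditions can be dropped, which admits ReLU networks and binary weights.

**Assumption 1.** *The nonlinearity is Lipschitz, and the weight laws of $P$ and $Q$ do not depend on the widths. The widths and $m$ vary along a sequence such that $d_{l-1}\to\infty$ and $m/p_l\to0$ for every layer $l$ in which $P$ and $Q$ differ.*

**Theorem 2.** *Under Assumption 1, $\ \sup_{\mathcal X}\frac1m\mathcal W_2^2\big(P_{f(\mathcal X)},Q_{f(\mathcal X)}\big)\to0$.*

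In particular, a Gaussian network of width $n$ can be coupled to a network of the *same* width with uniformly random $\pm1$ hidden-to-hidden weights, so that the two nearly agree in mean square on any $o(n^2)$ inputs specified in advance.

When $f$ is linear in the weights, bounds of this kind are high-dimensional central limit theorems (Zhai, 2018; Courtade et al., 2019; Bonis, 2020; Eldan et al., 2020). For nonlinear functions, the standard tool is Lindeberg's method (Chatterjee, 2006; Mossel et al., 2010), which replaces one weight at a time and adds up the errors. With two matching moments, it reaches only $m\ll p_l^{1/3}$, and that only if $d_{l-1}$ is very large (see Proposition 1).

We instead move all weights at once. The interpolation by Stein kernels, and the use of added noise to remove a derivative, are ideas from Ledoux et al. (2015) and Bonis (2020). The new step is an exact decomposition of the motion of the outputs into three parts: a small drift, a sum of conditionally centred terms that add in squares, and a positive semidefinite remainder. The remainder acts as a diffusion, so it costs only its trace.

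## 3 Large data behaviour of the posterior

Hron et al. (2020) proved that, for a fixed dataset, convergence of the function space prior carries over to the exact posterior. Quantitative versions are due to Trevisan (2023) and Celli & Peccati (2025). Hron et al. also showed that finite sets of weights revert to their prior. In a linear model, they noted that the Wasserstein distance from prior to posterior scales as the square root of the number of observations per *parameter*. That remark is our starting point.

For growing datasets, Camilli et al. (2025) treat Gaussian weights and inputs with $m$ proportional to the width, following a prediction of Cui et al. (2023). For $m$ proportional to the number of weights, the non-rigorous replica analysis of Barbier et al. (2025) predicts a phase in which the law of the inner weights is irrelevant, followed by one in which it matters. Empirically, Izmailov et al. (2021) found little difference between Gaussian, logistic and Gaussian mixture priors. We know of no earlier proof of such insensitivity for deep networks when $m$ far exceeds the width.

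**Assumption 2.** *There is $c_\ell<\infty$ such that $\mathrm{KL}\big(\ell(\cdot\mid u)\,\|\,\ell(\cdot\mid v)\big)\le c_\ell|u-v|^2$ for all $u,v$.*

The Gaussian likelihood $\mathcal N(u,\sigma^2I)$ satisfies this with $c_\ell=1/(2\sigma^2)$, and the categorical softmax likelihood with $c_\ell=1/2$. Below, $d_{\rm BL}$ is the bounded Lipschitz metric, which metrises weak convergence.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the labels be generated under $P$.*

*(a) Uniformly in $\mathcal X$,*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\,\mathrm{KL}\big(P_{y_{t+1}\mid D_t}\,\|\,Q_{y_{t+1}\mid D_t}\big)=\frac1m\mathrm{KL}(P_{\mathcal Y}\,\|\,Q_{\mathcal Y})\to0 .$$

*(b) Let the likelihood be Gaussian. Let the training inputs and a fixed number of test inputs $\mathcal X^*$ be i.i.d. from any law on $[-B,B]^{d_0}$. Then the exact function space posteriors merge:*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\,d_{\rm BL}\big(P_{f(\mathcal X^*)\mid D_t},\,Q_{f(\mathcal X^*)\mid D_t}\big)\to0 .$$

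*(c) For the Gaussian likelihood, the mutual informations under the two models satisfy $I_P(\theta;\mathcal Y)-I_Q(\theta;\mathcal Y)=o(m)$, uniformly in $\mathcal X$.*

**Corollary 1.** *In the setting of Theorem 1, with a Gaussian likelihood of variance $\sigma^2$,*

$$\mathrm{KL}(P_{\mathcal Y}\,\|\,Q_{\mathcal Y})\le C\kappa\Big(\frac m{\sigma^2d_{l-1}}+\frac{m^2}{\sigma^4p_l}\Big).\tag{3}$$

Part (a) says that inference with the wrong weight law is asymptotically Bayes-optimal in log loss. The mutual information is the cumulative excess log loss of the Bayes predictor over one that knows $\theta$, so (c) says that the two models are equally hard to learn. For an $n\times n$ layer and $m=o(n)$, the whole of (3) vanishes, and no averaging over $t$ is needed.

The scope of these results deserves three comments. First, the threshold applies layer by layer. In a network of constant width $n$, it is $n^2$ for the hidden-to-hidden layers and $n$ for the readout. For the first layer it is $nd_0$, provided $d_0\to\infty$.

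Second, (3) is linear in $\kappa$. A spike-and-slab law that keeps each Gaussian weight with probability $\rho$ has $\kappa=3/\rho$. A sparse layer therefore predicts like a dense one as long as $\rho d_{l-1}\to\infty$ and its *nonzero* weights far outnumber the observations.

Third, the inputs are arbitrary but the labels are not. They may be generated under $P$, under $Q$, or under any third prior that satisfies Assumption 1 with each of them, since both posteriors then approach the third. We make no claim for arbitrary labels, where the shape of the prior can matter (Fortuin et al., 2022).

Matching more moments gives agreement in total variation, and hence at every sample size, on almost the whole range. Lindeberg's method suffices for this.

**Proposition 1.** *Let all derivatives of $\phi$ of positive order be bounded, let all weights have finite moments of every order, and let the likelihood be Gaussian. Let $P$ and $Q$ differ only in layer $l$, where their first $k-1$ moments agree. Then, with $C$ independent of the widths, $m$ and $\mathcal X$,*

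$$\mathrm{TV}(P_{\mathcal Y},Q_{\mathcal Y})\le C\,p_l\Big(\frac1{d_{l-1}}+\frac m{p_l}\Big)^{k/2}.$$

The $q$-point Gauss–Hermite law matches $2q-1$ Gaussian moments. Four-bit weights in an $n\times n$ layer are thus statistically indistinguishable from Gaussian ones when $m=o(n^{15/8})$.

## 4 Limits of universality

One family of networks shows that both thresholds in (3) are real, and that the range between them is not explained by the NNGP.

**Proposition 2.** *Take $L=1$, $d_2=1$, $d_0=d_1=n$ a power of two, $\phi=\cos$, $\sigma_w=1$, $\sigma_b=0$, and any Gaussian likelihood. Let the readout weights be uniform on $\pm1$ under both priors, and let the first layer be Gaussian under $P$. The following hold as $n\to\infty$.*

*(a) Let the first-layer law under $Q$ have a finite eighth moment and $\mathbb EW^4\ne3$. If $m/n\to\infty$, there are inputs for which $\liminf\mathrm{TV}(P_{\mathcal Y},Q_{\mathcal Y})>0$.*

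*(b) Let $m=\lceil n^{1+\varepsilon}\rceil$ with $0<\varepsilon<1$. There are inputs for which $\liminf\frac1m\mathrm{KL}\big(P_{\mathcal Y}\,\|\,\mathcal N(0,K+\sigma^2I)\big)>0$, where $K$ is the NNGP kernel matrix.*

*(c) Let the first layer be uniform on $\pm1$ under $Q$. There are $m=O(n^2)$ inputs for which both $\frac1m\mathcal W_2^2(P_{f(\mathcal X)},Q_{f(\mathcal X)})$ and $\frac1m\mathrm{KL}(P_{\mathcal Y}\,\|\,Q_{\mathcal Y})$ stay bounded away from zero.*

In (b), replacing the network by its infinite width limit costs a constant amount of log loss per observation. On the same data, Theorem 3 shows that replacing its Gaussian weights by random signs costs asymptotically nothing.

When $m=\alpha n^2$, Corollary 1 bounds the cost per observation by $O(\alpha)$. We do not settle whether the limiting cost is exactly zero for small $\alpha>0$ and random inputs, as the phase diagram of Barbier et al. (2025) suggests.

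## 5 Conclusion

On data generated by the model, exact Bayesian predictions depend on the weight law of a layer only through its variance, as long as the layer has large fan-in and many more weights than there are observations. The infinite width limit yields this conclusion for fixed datasets, but it remains true well after that limit has failed. For an $n\times n$ layer, the weight law can become detectable after order $n$ observations, yet it cannot affect average predictive performance before order $n^2$. Adaptively chosen inputs and growing depth remain open.

## A Proofs

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Constants may change from line to line.

### A.1 Two general lemmas

**Lemma 1.** *Let $(Y_t,V_t,N_t)_{0\le t\le T}$ be a measurable family with $Y_t,V_t$ random vectors and $N_t$ a random positive semidefinite matrix. Let the law of $Y_t$ be weakly continuous in $t$, with $\mathbb E|V_t|^2\le\alpha$ and $\mathbb E\operatorname{tr}N_t\le\beta$. If*

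$$\frac{d}{dt}\mathbb E\psi(Y_t)=\mathbb E\big[V_t\cdot\nabla\psi(Y_t)+\langle N_t,\nabla^2\psi(Y_t)\rangle\big]\qquad\text{for all }\psi\in C_c^\infty,$$

*then the laws of $Y_0$ and $Y_T$ are at $\mathcal W_2$ distance at most $T\sqrt\alpha+\sqrt{2T\beta}$.*

*Proof.* Take jointly Borel versions of $v_t(y)=\mathbb E[V_t\mid Y_t=y]$ and $A_t(y)=\mathbb E[N_t\mid Y_t=y]$. The laws $\nu_t$ of $Y_t$ solve the Fokker–Planck equation of the operator $v_t\cdot\nabla+\langle A_t,\nabla^2\rangle$.

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a weakly continuous probability solution with $A_t\succeq0$ and $\int_0^T\!\int(|v_t|+|A_t|)\,d\nu_t\,dt<\infty$ is the family of marginals of a solution $(X_t)$ of the associated martingale problem.

Thus $X_t-X_0-\int_0^tv_u(X_u)\,du$ is a continuous local martingale with quadratic variation $2\int_0^tA_u(X_u)\,du$. Its second moment at time $T$ is at most $2T\beta$. The drift integral has $L^2$ norm at most $T\sqrt\alpha$, so $(X_0,X_T)$ is the required coupling. ∎

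The second lemma is a product space form of the variance bound for Skorokhod integrals (cf. Decreusefond & Halconruy, 2019). Given independent variables indexed by $e$, let $\mathbb E_e$ integrate out the $e$-th one, and put $\Delta_e=I-\mathbb E_e$.

**Lemma 2.** *If $X_e\in L^2$ and $\mathbb E_eX_e=0$ for each $e$, then*

$$\mathbb E\Big(\sum_eX_e\Big)^2\le\sum_e\mathbb EX_e^2+\sum_{e\ne e'}\mathbb E(\Delta_{e'}X_e)^2 .$$

*Proof.* The $\Delta_e$ are commuting orthogonal projections, and $X_e=\Delta_eX_e$. Hence $\mathbb E[X_eX_{e'}]=\mathbb E[(\Delta_{e'}X_e)(\Delta_eX_{e'})]$. Now apply $2ab\le a^2+b^2$. ∎

### A.2 Derivatives with respect to one layer

Work in the setting of Theorem 1, with $n=d_l$, $d=d_{l-1}$ and $p=nd$. Let $F(w)$ be the vector $f(\mathcal X)$ when $W^l=w$. It is a random function of $w$ with $md_{L+1}$ coordinates $F^\mu$.

Index the entries of $w$ by $e=(i,j)$, and write $\mathbf 1_e$ for the coordinate vectors. Put $\beta_{ee'}=d^{-1/2}$ if $e$ and $e'$ lie in the same row, and $\beta_{ee'}=p^{-1/2}$ otherwise. Then $\sum_{e'}\beta_{ee'}^2\le2$. The norm $\|\cdot\|_q$ is the $L^q$ norm over all parameters *other than* the weights of layer $l$.

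**Lemma 3.** *For all $w,u\in\mathbb R^{n\times d}$, all $\mu,e,e'$, and $k\in\{1,2\}$,*

$$\|\partial_e^kF^\mu(w)\|_4\le\frac C{\sqrt{p\,d^{k-1}}},\qquad\|\partial_{e'}\partial_e^kF^\mu(w)\|_4\le\frac{C\beta_{ee'}}{\sqrt{p\,d^{k-1}}},\tag{4}$$

$$\Big\|\sum_e\big[\partial_e^2F^\mu(w+u_e\mathbf 1_e)-\partial_e^2F^\mu(w)\big]\Big\|_2^2\le\frac{C|u|^2}{pd}.\tag{5}$$

*Proof.* Let $W_j$ be i.i.d., centred and independent of $(X_j)$. For $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_jW_jX_j\Big\|_q\le C_q\|W_1\|_q\Big(\sum_j\|X_j\|_q^2\Big)^{1/2}.\tag{6}$$

Write $F^\mu(w)=\Phi(h)$ with $h=w\zeta+\sigma_bb^l$, where $\zeta=\sigma_wd^{-1/2}\phi(f^{l-1}(x))$ and $x$ is the input belonging to $\mu$. Since $\phi$ has linear growth, induction with (6) gives $\|\zeta_j\|_{12}\le Cd^{-1/2}$.

Further, $\Phi(h)=\Gamma(\phi(h))$, where $\Gamma:\mathbb R^n\to\mathbb R$ is computed by the layers above $l$. If $l=L+1$, read $\phi$ here as the identity and $\Gamma$ as a coordinate projection. We claim that for deterministic $z,v_1,\dots,v_k$ and $k\le3$,

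$$\big\|\nabla^k\Gamma(z)[v_1,\dots,v_k]\big\|_{12/k}\le C\prod_{r=1}^k\frac{|v_r|}{\sqrt n}.\tag{7}$$

This is trivial for $l=L+1$, since $n$ is then fixed. Otherwise we prove it for every unit above layer $l$. The units of layer $l+1$ are affine in $z$, and satisfy (7) by (6). Applying $\phi$ preserves (7), by the chain rule and Hölder's inequality. Passing to the next layer preserves it by (6). This proves the claim.

Now condition on $\zeta$ and $b^l$, which are independent of $\Gamma$. By (7), uniformly in $h$,

$$\|\partial_i^k\Phi(h)\|_4\le Cn^{-1/2}\ \ (k=1,2,3),\qquad\|\partial_{i'}\partial_i^k\Phi(h)\|_4\le Cn^{-1}\ \ (k=1,2,\ i'\ne i).$$

Since $\partial_{(i,j)}=\zeta_j\partial_i$, integrating over $\zeta$ gives (4).

For (5), keep the same conditioning and use $\partial_i^2\Phi=\phi''(h_i)\partial_i\Gamma+\phi'(h_i)^2\partial_i^2\Gamma$. By (7) and the fundamental theorem of calculus, for every real $v$,

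$$\partial_i^2\Phi(h+v\mathbf 1_i)-\partial_i^2\Phi(h)=[\phi''(h_i+v)-\phi''(h_i)]\,\partial_i\Gamma(\phi(h))+r,\qquad\|r\|_2\le C|v|/n .$$

Take $v=\zeta_ju_{ij}$, multiply by $\zeta_j^2$, and sum over $i$ and $j$. Put $\gamma_i=\sum_j|\zeta_j|^3|u_{ij}|$. The main terms add up to $\nabla\Gamma(\phi(h))[c]$, where $c$ does not depend on $\Gamma$ and $|c_i|\le C\gamma_i$. By (7), this has norm at most $C|\gamma|/\sqrt n$. The remainders contribute at most $C\sum_i\gamma_i/n\le C|\gamma|/\sqrt n$. Finally, $|\gamma|^2\le|u|^2\sum_j\zeta_j^6$ and $\mathbb E\sum_j\zeta_j^6\le Cd^{-2}$, which gives (5). ∎

### A.3 Proof of Theorem 1

**Step 1: interpolation.** Let $W$ and $\tilde W$ be independent draws of the weights of layer $l$ under $P$ and $Q$. Let $\tau_e$ and $\tilde\tau_e$ be the respective Stein kernels evaluated at $W_e$ and $\tilde W_e$. Both have mean one, and $\kappa\ge1$. For $t\in[0,\pi/2]$ put

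$$w=\cos t\;W+\sin t\;\tilde W,\qquad Y_t=F(w)+sZ,\qquad\lambda=\sin t\cos t\in[0,\tfrac12].$$

Let $\mathbb E_e$ integrate out the pair $(W_e,\tilde W_e)$. For Lipschitz $h\in C^1$,

$$\cos t\;\mathbb E_e[\tilde W_eh(w_e)]=\lambda\,\mathbb E_e[\tilde\tau_eh'(w_e)],\qquad\sin t\;\mathbb E_e[W_eh(w_e)]=\lambda\,\mathbb E_e[\tau_eh'(w_e)].\tag{8}$$

Fix $\psi\in C_c^\infty$, and write $g=\nabla\psi(Y_t)$ and $H=\nabla^2\psi(Y_t)$. Define the vectors

$$a_e=\partial_eF(w),\qquad a_e'=\partial_e^2F(w),\qquad\bar a_e=\mathbb E_e[\tilde\tau_ea_e],\qquad\delta_e=a_e-\bar a_e .$$

The vector $\bar a_e$ does not depend on $(W_e,\tilde W_e)$. Moreover, $\partial_eg=Ha_e$ and $\partial_e\delta_e=a_e'$.

The first two derivatives of $F$ are bounded, uniformly in $w$, by an integrable function of the other parameters. This justifies the uses of (8) below, as well as the differentiation

$$\frac d{dt}\mathbb E\psi(Y_t)=\sum_e\mathbb E\big[(\cos t\,\tilde W_e-\sin t\,W_e)\,a_e\cdot g\big].$$

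**Step 2: decomposition.** In the term with $\tilde W_e$, write $a_e=\delta_e+\bar a_e$ and apply (8) to the second summand:

$$\cos t\,\mathbb E[\tilde W_e\,a_e\cdot g]=\cos t\,\mathbb E[\tilde W_e\,\delta_e\cdot g]+\lambda\,\mathbb E[\tilde\tau_e\,\bar a_e^\top Ha_e].$$

In the term with $W_e$, write instead $a_e=2\delta_e+(\bar a_e-\delta_e)$, and again apply (8) to the second summand. Since $H$ is symmetric, $(\bar a_e-\delta_e)^\top Ha_e=\bar a_e^\top H\bar a_e-\delta_e^\top H\delta_e$. Therefore

$$\sin t\,\mathbb E[W_e\,a_e\cdot g]=\mathbb E\big[(2\sin t\,W_e\delta_e-\lambda\tau_ea_e')\cdot g\big]+\lambda\,\mathbb E\big[\tau_e(\bar a_e^\top H\bar a_e-\delta_e^\top H\delta_e)\big].$$

Subtracting and summing over $e$ gives

$$\frac d{dt}\mathbb E\psi(Y_t)=\mathbb E\big[R\cdot g+\langle M,H\rangle+\langle N,H\rangle\big],$$

where $R$, $M$ and $N$ are the sums over $e$ of

$$R_e=(\cos t\,\tilde W_e-2\sin t\,W_e)\delta_e+\lambda\tau_ea_e',\qquad M_e=\lambda\,\bar a_e(\tilde\tau_ea_e-\tau_e\bar a_e)^\top,\qquad N_e=\lambda\tau_e\,\delta_e\delta_e^\top .$$

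By $\tau_e\ge0$, the definition of $\bar a_e$, and (8), respectively,

$$N_e\succeq0,\qquad\mathbb E_eM_e=0,\qquad\mathbb E_eR_e=\lambda\,\mathbb E_e[(\tilde\tau_e-\tau_e)a_e'].\tag{9}$$

The pair $(M,F(w))$ is independent of $Z$, so Gaussian integration by parts gives $\mathbb E\langle M,H\rangle=s^{-1}\mathbb E[(MZ)\cdot g]$. We may therefore apply Lemma 1 with $V_t=R+MZ/s$, for which $\mathbb E|V_t|^2=\mathbb E|R|^2+s^{-2}\mathbb E|M|^2$. To obtain (1), it remains to show that for all $t,\mu,\nu$,

$$\mathbb E(M^{\mu\nu})^2\le\frac{C\kappa}p,\qquad\mathbb EN^{\mu\mu}\le\frac{C\kappa}d,\qquad\mathbb E(R^\mu)^2\le\frac{C\kappa}d.\tag{10}$$

**Step 3: preliminary estimates.** We have $\mathbb Ew_e^2=1$ and $\mathbb Ew_e^4\le3\kappa$. Reweighting by $\tilde\tau_e$, or by $\tau_e$, turns the law of $w_e$ into another probability law. By Cauchy–Schwarz, either reweighted law has first absolute moment at most $\sqrt\kappa$ and second moment at most $2\kappa$.

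The vector $\bar a_e$ is the average of $a_e$ over the first of these laws. Since (4) is uniform in $w$, its bounds for $a_e$ and $\partial_{e'}a_e$ also hold for $\bar a_e$ and $\partial_{e'}\bar a_e$. Integrating (4) with $k=2$ along the $e$-th coordinate gives, for $e'\ne e$,

$$\|\delta_e^\mu\|_4\le\frac{C(|w_e|+\sqrt\kappa)}{\sqrt{pd}},\qquad\|\partial_{e'}\delta_e^\mu\|_4\le\frac{C\beta_{ee'}(|w_e|+\sqrt\kappa)}{\sqrt{pd}}.\tag{11}$$

Next, suppose that $X_e$ depends on the pairs indexed by $e'\ne e$ only through the $w_{e'}$. Suppose also that $\|X_e\|_2\le\omega_e$ and $\|\partial_{e'}X_e\|_2\le\beta_{ee'}\omega_e$ for all values of those $w_{e'}$, where $\omega_e$ is a function of $(W_e,\tilde W_e)$ alone. Comparing $w_{e'}$ with an independent copy gives $\mathbb E(\Delta_{e'}X_e)^2\le2\beta_{ee'}^2\mathbb E\omega_e^2$. Lemma 2, applied to the variables $\Delta_eX_e$, then yields

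$$\mathbb E\Big(\sum_e\Delta_eX_e\Big)^2\le5\sum_e\mathbb E\omega_e^2.\tag{12}$$

**Step 4: proof of (10).** For $X_e=M_e^{\mu\nu}$, (4) and Hölder's inequality allow $\omega_e=C(\tau_e+\tilde\tau_e)/p$. By (9), $\Delta_eX_e=X_e$, so (12) gives the first bound.

By (11), $\mathbb EN_e^{\mu\mu}\le C\,\mathbb E[\tau_e(w_e^2+\kappa)]/(pd)\le C\kappa/(pd)$. Summing over $e$ gives the second bound.

For $X_e=R_e^\mu$, (4) and (11) allow

$$\omega_e=\frac C{\sqrt{pd}}\Big[(|W_e|+|\tilde W_e|)(|w_e|+\sqrt\kappa)+\tau_e\Big],\qquad\mathbb E\omega_e^2\le\frac{C\kappa}{pd}.$$

By (12), $\sum_e\Delta_eR_e^\mu$ has second moment at most $C\kappa/d$. By (9), the rest of $R$ is

$$\sum_e\mathbb E_eR_e=\lambda\sum_e\big(\mathbb E_e[\tilde\tau_ea_e']-a_e'\big)-\lambda\sum_e\big(\mathbb E_e[\tau_ea_e']-a_e'\big).$$

Each of these two sums is an average of the sum in (5) over $u_e=w_e^*-w_e$, where the $w_e^*$ are drawn independently from the corresponding reweighted law. We have $\mathbb E|u|^2\le C\kappa p$. By Jensen's inequality and (5), each coordinate has second moment at most $C\kappa/d$. This proves (10), and hence (1).

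Finally, adding $sZ$ moves a law by at most $s\sqrt{md_{L+1}}$ in $\mathcal W_2$. Choosing $s^2=\sqrt{\kappa m/p}$ in (1) gives (2). ∎

### A.4 Proof of Theorem 2

Fix $\varepsilon\in(0,1)$. Mollify $\phi$ to obtain $\hat\phi$ with $\sup|\phi-\hat\phi|\le\varepsilon$, no larger Lipschitz constant, and bounded second and third derivatives.

Couple each weight $W$, independently of the others, to a variable $\hat W$ with mean zero, variance one and $\mathbb E(W-\hat W)^2\le\varepsilon^2$. We choose the law of $\hat W$ to be a finite mixture of Gaussians with a common variance. To construct it, approximate $W$ by a simple function, add a small independent Gaussian, and standardise. Use the same construction in the layers where $P$ and $Q$ agree.

If $\varrho$ is the density of $\hat W$, then $\tau(v)=\varrho(v)^{-1}\int_v^\infty u\varrho(u)\,du$ is a Stein kernel. It is continuous and tends to the common variance as $|v|\to\infty$, so it is bounded.

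Let $\hat f$ be the modified network, and let $z$ and $\hat z$ be the inputs to layer $l$ in the two networks. Then

$$f_i^l-\hat f_i^l=\frac{\sigma_w}{\sqrt{d_{l-1}}}\Big[\sum_j(W_{ij}-\hat W_{ij})z_j+\sum_j\hat W_{ij}(z_j-\hat z_j)\Big].$$

Within each sum the terms are orthogonal, and $\mathbb Ez_j^2\le C$. Induction on $l$ gives $\mathbb E|f(x)-\hat f(x)|^2\le C\varepsilon^2$, with $C$ independent of $\varepsilon$, $x$ and the widths.

Now apply (2) to the modified networks, changing one layer at a time. Summing over the layers in which $P$ and $Q$ differ, we get

$$\frac1{\sqrt m}\mathcal W_2\big(P_{f(\mathcal X)},Q_{f(\mathcal X)}\big)\le C\varepsilon+C_\varepsilon\sum_l\Big(d_{l-1}^{-1/2}+(m/p_l)^{1/4}\Big).$$

Take the limit along the sequence, and then let $\varepsilon\to0$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) The equality is the chain rule for KL divergence. Both label laws are mixtures over an optimal coupling of the outputs. Joint convexity and Assumption 2 therefore give

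$$\mathrm{KL}(P_{\mathcal Y}\,\|\,Q_{\mathcal Y})\le c_\ell\,\mathcal W_2^2\big(P_{f(\mathcal X)},Q_{f(\mathcal X)}\big),\tag{13}$$

and Theorem 2 applies.

(b) Let $r$ be the number of test inputs. Let $J_t$ be the KL divergence between the laws of the first $t$ labels, averaged over the inputs. By the chain rule, the expected divergence between the predictive laws of the $r$ test labels given $D_t$ is $J_{t+r}-J_t$. Since $J_t$ is nondecreasing, these differences sum over $t<m$ to at most $rJ_{m+r}=o(m)$.

Draw $t$ uniformly from $\{0,\dots,m-1\}$, and let $\pi$ and $\pi'$ be the posteriors of $f(\mathcal X^*)$ under $P$ and $Q$. With $\gamma=\mathcal N(0,\sigma^2I)$, Pinsker's inequality shows that $\mathrm{TV}(\pi*\gamma,\pi'*\gamma)\to0$ in probability. The second moment of $\pi$ has bounded expectation, by the tower property.

It thus suffices to check a deterministic statement: if the $\pi_k$ have bounded second moments and $\mathrm{TV}(\pi_k*\gamma,\pi_k'*\gamma)\to0$, then $d_{\rm BL}(\pi_k,\pi_k')\to0$. By tightness we may assume that $\pi_k$ converges weakly. The characteristic function of $\gamma$ has no zeros, so those of $\pi_k$ and $\pi_k'$ have the same pointwise limit. Hence $\pi_k'$ has the same weak limit as $\pi_k$.

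(c) The difference of the mutual informations equals the difference of the differential entropies of $P_{\mathcal Y}$ and $Q_{\mathcal Y}$. Both laws are convolutions with $\mathcal N(0,\sigma^2I)$ and have second moment $O(m)$. For such laws, the entropies differ by at most $C\sqrt m\,\mathcal W_2(P_{\mathcal Y},Q_{\mathcal Y})$ (Polyanskiy & Wu, 2016, Propositions 1 and 2). This is $o(m)$ by Theorem 2. ∎

*Proof of Corollary 1.* Split the noise into two independent parts of variance $\sigma^2/2$. Add the first to the outputs, and apply the argument for (13) to the second, for which $c_\ell=\sigma^{-2}$. Then use (1) with $s^2=\sigma^2/2$. ∎

### A.6 Proof of Proposition 1

Use the notation of Section A.2. Under the present assumptions, the induction proving (7) works for derivatives and moments of every order. Hence, for all $j\ge1$ and $q\ge2$, uniformly in $w$,

$$\big\|\,|\partial_e^jF(w)|\,\big\|_q\le C_{j,q}\sqrt{m/n}\;d^{-j/2}.$$

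Let $\gamma$ be the noise density. It satisfies $\int|\nabla^r\gamma[v_1,\dots,v_r]|\le C\prod_i|v_i|$ with $C$ independent of the dimension, because the $v_i$ span at most $r$ dimensions. Faà di Bruno's formula and Hölder's inequality give, uniformly in $w$,

$$\mathbb E\int\big|\partial_e^k\gamma(y-F(w))\big|\,dy\le Cd^{-k/2}\sum_{r=1}^k(m/n)^{r/2}\le C\Big(\frac1d+\frac mp\Big)^{k/2}.$$

Replace the $p$ weights one at a time, each time expanding $\gamma(y-F(w))$ around $w_e=0$. The terms of degree below $k$ have the same expectation under both laws. By the last display, the expected remainders have $L^1(dy)$ norm at most $C(1/d+m/p)^{k/2}$. Summing over $e$ finishes the proof. ∎

### A.7 Proof of Proposition 2

Here $f(x)=n^{-1/2}\sum_ia_i\cos(W_i\cdot x/\sqrt n)$ with independent signs $a_i$, so $\mathbb Ef(x)^2\le1$. All inputs below lie in $[-2,2]^n$.

**(a)** Split the inputs into two groups whose sizes differ by at most one. In the first group, the first $n/2$ coordinates are independent random signs and the rest are zero. In the second group the roles are reversed. Let $T$ be $\sqrt n$ times the difference between the average labels of the two groups.

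Given the weights, the variance of $T$ has expectation $O(n/m)\to0$, and its mean is $n^{-1/2}\sum_ia_iV_i$, where

$$V_i=\sqrt n\Big(\prod_{j\le n/2}\cos\frac{W_{ij}}{\sqrt n}-\prod_{j>n/2}\cos\frac{W_{ij}}{\sqrt n}\Big).$$

With probability tending to one, each product equals $\exp\big(-\sum_jW_{ij}^2/(2n)+O_{\mathbb P}(1/n)\big)$. Hence $V_i$ converges in law to $\mathcal N(0,v)$, with $v=e^{-1/2}\operatorname{Var}(W^2)/4$.

Changing one weight from $u$ to $u'$ changes $V_i$ by at most $(u^2+u'^2)/(2\sqrt n)$. By Burkholder's inequality, the centred i.i.d. variables $V_i$ are therefore bounded in $L^4$. Lyapunov's theorem now shows that $T$ converges in law to $\mathcal N(0,v)$.

The value of $v$ differs under $P$ and $Q$. So the average of $\mathrm{TV}(P_{\mathcal Y},Q_{\mathcal Y})$ over the inputs stays away from zero, and some choice of inputs does at least as well as the average.

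**(b)** Let $r$ be a power of two in $[n^{\varepsilon/2},2n^{\varepsilon/2}]$. By Hoeffding's inequality, for large $n$ there are $m$ vectors in $\{\pm1\}^r$ whose normalised Gram matrix $G$ has off-diagonal entries of size at most $r^{-1/3}$. Form each input by concatenating $n/r$ copies of one of these vectors.

Under $P$, the vector $f(\mathcal X)$ is centred, and its covariance is exactly the NNGP kernel $K_{\mu\nu}=e^{-1}\cosh G_{\mu\nu}$. Fix an even $k>12/\varepsilon$. The Schur product theorem and Gershgorin's theorem give, for large $n$,

$$K\succeq\frac{G^{\circ k}}{e\,k!}\succeq\frac{1-mr^{-k/3}}{e\,k!}\,I\succeq cI .$$

Since the first two moments of $P_{\mathcal Y}$ and $\mathcal N(0,K+\sigma^2I)$ agree,

$$\mathrm{KL}\big(P_{\mathcal Y}\,\|\,\mathcal N(0,K+\sigma^2I)\big)=\tfrac12\log\det(I+K/\sigma^2)-I_P(\theta;\mathcal Y).$$

The first term is at least $c'm$. For the second, note that $f(\mathcal X)$ is a function of $n$ signs and $nr$ independent standard normal variables, namely the normalised sums of the weights attached to equal coordinates. Round these variables to multiples of $n^{-2}$, and let $\hat\theta$ consist of the rounded values and the signs.

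Then $\hat\theta$ has entropy $O(nr\log n)$, and rounding changes each output by at most $1/n$. Therefore

$$I_P(\theta;\mathcal Y)\le H(\hat\theta)+I_P(\theta;\mathcal Y\mid\hat\theta)\le O(nr\log n)+\frac m{2\sigma^2n^2}=o(m).$$

**(c)** Let $u_1,\dots,u_n$ be the rows of a Hadamard matrix. Let $\mathcal X_0$ consist of the $m_0=n^2/2$ inputs $u_j\pm u_k$ with $k\le n/2<j$. Under $P$, the variables $g_{ik}=W_i\cdot u_k/\sqrt n$ are i.i.d. standard normal, and

$$f(u_j-u_k)-f(u_j+u_k)=\frac2{\sqrt n}\sum_ia_i\sin g_{ik}\sin g_{ij}.\tag{14}$$

Let $A_{ki}=a_i\sin(g_{ik})/\sqrt n$ for $k\le n/2$ and $i\le n/4$. The entries of $\sqrt nA$ are i.i.d., centred and bounded. By Bai & Yin (1993), the smallest singular value of $A$ converges in probability to $(\mathbb E\sin^2g)^{1/2}(2^{-1/2}-2^{-1})$. It thus exceeds a constant $c_0>0$ with probability tending to one.

Condition on everything except the $g_{ij}$ with $i\le n/4$ and $j>n/2$, and assume that this singular value bound holds. Let $S=(\sin g_{ij})$ be the matrix of these $N=n^2/8$ remaining variables. The matrix of differences (14) is $2AS$ plus a fixed matrix. If $f(\mathcal X_0)$ lies in a given ball of radius $\eta\sqrt{m_0}$, then $S$ is therefore confined to a set of diameter at most $\eta n/c_0$.

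For any fixed $S_0$ and $\delta>0$, Markov's inequality gives

$$\mathbb P\big(|S-S_0|^2\le\delta N\big)\le\Big(e\,\sup_v\mathbb E\,e^{-(\sin g-v)^2/\delta}\Big)^N.$$

The supremum tends to zero with $\delta$, because $\sin g$ has no atoms. So we can fix $\eta>0$ such that every ball of radius $\eta\sqrt{m_0}$ has conditional probability at most $8^{-n^2}$.

There are at most $4^{n^2}$ networks in the support of $Q$. By a union bound, with $P$-probability tending to one, $f(\mathcal X_0)$ is at distance more than $\eta\sqrt{m_0}$ from the outputs of all of them.

Let $\mathcal X$ repeat each input of $\mathcal X_0$ exactly $\lceil16\sigma^2/\eta^2\rceil$ times, so that $m=O(n^2)$. The separation just proved gives $\mathcal W_2^2(P_{f(\mathcal X)},Q_{f(\mathcal X)})\ge(1-o(1))\eta^2m$.

Average the labels over the repetitions. The averaged noise has norm at most $\eta\sqrt{m_0}/2$, except with probability at most $e^{-m_0/2}$. Let $E$ be the event that the averaged labels are at distance more than $\eta\sqrt{m_0}/2$ from the outputs of every network in the support of $Q$. Then $P(E)\to1$ and $Q(E)\le e^{-m_0/2}$. Consequently,

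$$\mathrm{KL}(P_{\mathcal Y}\,\|\,Q_{\mathcal Y})\ge P(E)\log\frac1{Q(E)}-\log2\ge\big(\tfrac12-o(1)\big)m_0,$$

which is at least a positive constant times $m$. ∎
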